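# Bounding the Price of Realized Max-Min Fairness in Ride-Hailing via Spanning Trees and Gossip

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ride-hailing platforms can use dispatching and repositioning to protect their worst-paid drivers. The JDRL framework of Sun et al. does so by maximizing the smallest *expected* income, but drivers take home *realized* incomes. We study how far the best achievable worst realized income falls below the max-min expected income over $T$ time slots, and call this difference the price of realized fairness. For every fixed, known, finite, stationary and communicating game with interchangeable drivers and nondegenerate income noise, we prove that the price is $O(1)$, $\Theta(\log\log T)$ or $\Theta(\sqrt T)$, and we identify which case holds. If transitions are deterministic, we determine the middle case up to an additive constant.

We then consider $N\ge 2D-1$ drivers in $D$ districts joined by non-crossing roads. Each district offers one premium order with a random fare and ample ordinary orders with fare $\mu$. Here the price is $(\mu\,\mathrm{MST}/N)\log_2\log T+O(1)$, where $\mathrm{MST}$ is the length of a minimum spanning tree of the districts. If drivers communicate only within a grid, the leading coefficient exactly doubles. If they also see adjacent grids, as in JDRL, the factor tends to two as the roads lengthen.

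**CCS CONCEPTS:** Computing methodologies → Multi-agent planning; Applied computing → Transportation.

**KEYWORDS:** Ride-Hailing; Max-Min Fairness; Distributed Execution; Lower Bounds

## 1 INTRODUCTION

A ride-hailing platform decides who serves each order and where idle drivers go. These decisions determine its revenue, and also how that revenue is divided. Sun et al. [1] propose JDRL, which trains distributed policies for both decisions. Its objective combines total revenue with the smallest expected driver income.

Expected incomes, however, can be equalized without equalizing anyone's pay. If drivers are interchangeable, a lottery over their roles suffices. The experiments in [1] use a more demanding measure, namely the lowest incomes actually earned. We ask how close any policy can bring this measure to the optimum in expectation, and how much more is lost through distributed execution.

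A natural remedy is to let the system run and then send the poorer drivers to the better orders. This has two difficulties. Moving drivers loses revenue, and each correction earns random fares that need correcting in turn. Running for $n$ slots creates an imbalance of order $\sqrt n$, which suggests about $\log_2\log T$ corrections. We show when these corrections are unavoidable and what each one costs.

Distributed drivers face a further obstacle. A fair income is the fleet average, which depends on fares earned elsewhere. News of those fares has to travel by car, and a lower bound must also allow for signals sent by *not* traveling.

Our contributions are as follows.

- We classify the price of realized fairness in all finite stationary games that are communicating, have interchangeable drivers, and satisfy a noise condition. Exactly three rates occur. With deterministic transitions, the middle rate is $\kappa\log_2\log T+O(1)$, where $\kappa$ is an explicit minimum cycle mean.
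- For the district cities of Section 5, we show that $\kappa$ is the per-driver cost of driving a minimum spanning tree once.
- In the same cities, restricting communication to a single grid doubles the coefficient, even with unlimited memory, unlimited message length and shared randomness. A slightly weaker lower bound covers JDRL's observation window, regardless of network size or training method.

Sections 2 and 3 set up the problem. Section 4 gives the general results, and Section 5 treats district cities. Sections 6 and 7 discuss earlier work and conclude. All proofs are in the appendices.

## 2 PRELIMINARIES

As in [1], a set $\mathcal N=\{1,\dots,N\}$ of drivers works in a city divided into grids, during slots $1,\dots,T$. We assume $N\ge2$. Let $u_t^i$ be the income that driver $i$ has accumulated by the end of slot $t$.

**Definition 1 (Price of realized fairness).**
$$\Gamma(T)=\sup_\pi\min_{i}\mathbb E_\pi[u_T^i]-\sup_\pi\mathbb E_\pi\big[\min_i u_T^i\big].$$

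**Definition 2 (Imbalance).** *Write $\bar u$ for the average coordinate of a vector $u$, and let $H=\{x\in\mathbb R^N:\bar x=0\}$. The imbalance is $X_t=u_t-\bar u_t\mathbf 1\in H$. The shortfall is $\Delta_t=\bar u_t-\min_i u_t^i$.*

In the Euclidean norm, $\|X_t\|/N\le\Delta_t\le\|X_t\|$. Throughout, the game is fixed and $T\to\infty$. Hidden constants may depend on the game, including $N$, but not on $T$ or the policy.

## 3 FORMULATION

We use a finite, stationary version of the Markov game in [1].

- **State:** A state $s$ in a finite set $\mathcal S$ records the drivers' positions, current trips and waiting orders. It may include the phase of a periodic demand cycle. The initial state is fixed.
- **Action:** Each state has finitely many joint dispatching and repositioning actions $a$. We call $p=(s,a)$ a *pair*.
- **Transition and reward:** A pair determines the joint law of the next state $s'$ and a bounded reward vector $r\in\mathbb R^N$. We write $\mathbb E_p$ for expectation under this law. Transitions are *deterministic* if $p$ determines $s'$. Fares may still be random in that case.
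- **Policy:** A policy knows the game and $T$. Until Section 5, it may use the entire history and arbitrary randomization.

**Assumption 1 (Communication).** Every state can be reached from every other state with positive probability under some policy.

**Assumption 2 (Interchangeability).** Permutations of the drivers act on states and pairs. Relabeling a pair relabels the law of $(r,s')$ in the same way.

## 4 SOLUTION METHOD

We describe the revenue-maximizing ways to operate in Section 4.1, use them to correct incomes in Section 4.2, and give matching lower bounds in Section 4.3.

### 4.1 Patterns and Rounds

*4.1.1 Patterns.* A *flow* is a probability distribution $y$ on pairs that satisfies the balance equations
$$\sum_a y(s,a)=\sum_p y(p)P(s\mid p)\qquad(s\in\mathcal S).$$
Its *drift* is $\sum_p y(p)\mathbb E_p[r-\bar r\mathbf 1]\in H$. Let $\rho$ be the maximum of $\sum_p y(p)\mathbb E_p[\bar r]$ over flows.

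Every linear program with a finite optimum has a strictly complementary pair of optimal solutions [8]. Hence there is a function $h$ on states such that the *waste*
$$c(p)=\rho+h(s)-\mathbb E_p[\bar r+h(s')]$$
is nonnegative and vanishes exactly on the pairs used by optimal flows. A single optimal flow uses all of these pairs. A slot is *wasteful* if its pair has positive waste.

An *end component* is a nonempty set of pairs that is closed under transitions and strongly connected. The support of a flow splits into end components with disjoint state sets. We call the components of $\{p:c(p)=0\}$ *patterns*. Let $K_E$ be the polytope of drifts of flows supported on pattern $E$. A *corner* $(E,v)$ consists of a pattern $E$ and a vertex $v$ of $K_E$.

The game is *flat* if $K_E=\{0\}$ for every pattern. A family of patterns is *spanning* if no affine hyperplane of $H$ contains all of its sets $K_E$. Equivalently, the vectors $(1,v)$ of its corners span $\mathbb R\times H$. Unless the game is flat, the family of all patterns is spanning (Lemma 1).

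*4.1.2 Rounds.* Suppose the game is not flat. Let $\ell(s,s')$ be the least expected waste of traveling from $s$ to $s'$, among deterministic stationary policies that reach $s'$ almost surely.

A *round* is a sequence of states $s_0,\dots,s_j$, with $j\ge0$, that meets a spanning family of patterns. Its cost is $\sum_i\ell(s_{i-1},s_i)$. Let $\omega(s,s')$ be the least cost of a round from $s$ to $s'$. Define

$$\kappa=\text{the minimum mean }\omega\text{-weight of a directed cycle on }\mathcal S,\text{ loops included}.$$

Changing $h$ does not change the weight of any cycle.

### 4.2 Correction Algorithm

Each corner $(E,v)$ has a stationary policy that stays in $E$ and has drift $v$ (Lemma 1). To *execute a round with aim* $z\in\mathbb R\times H$, write
$$z=\sum a_{E,v}(1,v),\qquad a_{E,v}\ge0,$$
where the sum is over the corners of the patterns that the round meets. Visit the round's states using the policies that define $\ell$. At the first listed state of each pattern $E$, run each of its corner policies for $\lfloor a_{E,v}\rfloor$ slots, and then return to that state within $E$. The *error* of the round is the actual increment of $(t,X_t)$ minus $z$.

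> **Algorithm 1: Income correction** (with a small constant $\epsilon>0$)
>
> 1. Set $n_k=2^{2^k+2k}$. Let $L$ be the largest $k$ with $n_k\le\epsilon T$.
> 2. List rounds $\mathcal R_L,\dots,\mathcal R_1$ by repeating a cycle that attains $\kappa$. Set $B_k=n_k\sum(1,v)$, summing over the corners of $\mathcal R_k$.
> 3. Take an opening round $\mathcal R_{L+1}$ from the initial state to the start of $\mathcal R_L$ that meets every pattern. Execute it with aim $(T,0)-\sum_{k=1}^L B_k$.
> 4. For $k=L,\dots,1$, let $e_{k+1}$ be the previous round's error. Execute $\mathcal R_k$ with aim $B_k-e_{k+1}$ if $\|e_{k+1}\|\le\epsilon n_k$, and with aim $B_k$ otherwise.
> 5. Stop at slot $T$. If the rounds finish earlier, act arbitrarily until then.

**Theorem 1.** *Under Assumptions 1 and 2, a flat game has $\Gamma(T)=O(\sqrt T)$. In every other game, Algorithm 1 gives*
$$\Gamma(T)\le\kappa\log_2\log T+O(1).$$

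The proof is in Appendix A.

### 4.3 Optimality Analysis

A lower bound requires some randomness in incomes. We assume that any income comparison that dispatching cannot influence within a pattern does fluctuate.

**Assumption 3 (Nondegenerate noise).** Let $E$ be a pattern, and let $w\in H\setminus\{0\}$ be such that $\langle w,\cdot\rangle$ has a constant value $\nu$ on $K_E$. Then there is no end component $E'\subseteq E$ and function $g$ on states for which
$$\langle w,r\rangle=\nu+g(s)-g(s')$$
holds almost surely at every pair of $E'$.

For example, this holds if every served fare has its own independent, nonconstant additive component and every optimal flow gives each driver some work.

**Theorem 2.** *Under Assumptions 1–3, exactly one of the following holds.*

1. *Some single pattern is spanning, and $\Gamma(T)=O(1)$.*
2. *The game is flat, and $\Gamma(T)=\Theta(\sqrt T)$.*
3. *Neither condition holds, and $\Gamma(T)=\Theta(\log\log T)$.*

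*In the third case, if transitions are deterministic, then $\Gamma(T)=\kappa\log_2\log T+O(1)$.*

The proof is in Appendix B. All three cases occur with two drivers and two one-slot local orders per slot. Let the fares be positive, independent, nonconstant, and learned only on service. If both orders are in the same grid and have different means, the price is bounded. If they are in different grids, the price is $\Theta(\log\log T)$ for different means and $\Theta(\sqrt T)$ for equal means. Equally profitable locations are thus the worst case, because an unlucky driver has nowhere better to go.

*Remark.* The proofs use only that $\Delta_T$ is comparable to $\|X_T\|$. They therefore also apply when the realized minimum is replaced by the average of the $j<N$ lowest incomes, such as the worst 10% reported in [1]. They apply as well to $(1-\lambda)\min_i u^i+\lambda\sum_i u^i$ for fixed $0\le\lambda<1$, after division by $1-\lambda+\lambda N$. The leading coefficients are unchanged.

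## 5 DISTRICT CITIES

### 5.1 Setup

*5.1.1 City.* A *district city* is a connected graph of grids, of which $D\ge2$ are districts. The graph is a union of *roads*. Each road is a path between two distinct districts, and its interior meets no district or other road. The length of a road is its number of edges. Let $\mathrm{MST}$ be the least total length of a set of roads connecting all districts.

In slot $t$, district $a$ offers $N$ ordinary orders with fare $\mu>0$ and one premium order with fare $P_{a,t}$. Premium fares are independent, bounded and nonconstant. Their law depends only on $a$ and has mean $\mu_a>\mu$. Each order takes one slot, ends in its own district, and expires if unserved. Its fare is learned by serving it.

A driver who serves no order earns nothing and may move along one edge. We assume $N\ge2D-1$.

*5.1.2 Distributed policies.* Fix a range $R\in\{0,1\}$. In each slot, link drivers whose grids are at distance at most $R$, and call the connected components *clusters*. Every driver keeps a record of all that she has seen or been told.

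In a *range-$R$ policy*, each cluster pools its records. It chooses its members' actions from the pooled record, the clock and a random seed shared by the fleet. Let $\Gamma_R(T)$ be the price when the second supremum in Definition 1 is restricted to these policies.

When adjacency is given by the $3\times3$ window of [1], every JDRL policy is a range-1 policy. This includes its worst-off-first rule for resolving conflicts.

### 5.2 Results

**Theorem 3.** *In every district city with $N\ge 2D-1$,*
$$\Gamma(T)=\frac{\mu\,\mathrm{MST}}{N}\log_2\log T+O(1),$$
$$\Gamma_0(T)=\frac{2\mu\,\mathrm{MST}}{N}\log_2\log T+O(1),$$
*and*
$$\Gamma_0(T)\ge\Gamma_1(T)\ge\frac{\mu\,(2\,\mathrm{MST}-ND^6)}{N}\log_2\log T-O(1).$$

The proof is in Appendix C. For fixed $N$ and $D$, the range-1 factor tends to two as $\mathrm{MST}\to\infty$.

A central platform already knows who is owed money, so one trip along each tree road suffices for a correction. Distributed drivers must first collect that information and then carry the correction back. Expected incomes do not show this difference, since a fixed timetable attains their optimum up to $O(1)$.

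## 6 RELATED WORK

Lesmana et al. [2] study the trade-off between efficiency and fairness in a single assignment. Sühr et al. [3], Shi et al. [4] and Sun et al. [1] develop methods for incomes accumulated over time. Mutti et al. [10] emphasize the general difference between optimizing a function of an expectation and optimizing its realized value. Table 1 lists the closest guarantees.

**Table 1: Guarantees for nonlinear objectives of accumulated rewards.**

| Work | Setting | Guarantee |
|---|---|---|
| Sun et al. [1] | Ride-hailing, expected incomes | Approximate stationarity |
| Cheung [5] | Unknown communicating MDP, unknown horizon | $\tilde O(\sqrt T)$ cumulative regret for smooth objectives |
| Balseiro and Xia [6] | Known i.i.d. arrivals, no locations | $O(1)$ max-min regret against the hindsight optimum |
| This paper | Known game and horizon, Assumptions 1–3 | Three rates with matching lower bounds |

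Cheung identifies the cost of alternating between recurrent classes, in a harder learning setting than ours. Balseiro and Xia, building on Bumpensanti and Wang [7], re-solve a fluid problem $O(\log\log T)$ times near the deadline. We borrow this type of schedule. Changing the allocation is free in their model, whereas we determine the cost of the changes and prove it necessary. A similar $\log\log T$ count arises in batched bandits [11].

Two other ingredients are known. One-way gossip among $k$ parties needs $2k-2$ messages [12], and its weighted cost is twice a minimum spanning tree [13]. Polynomial bounds on the probability that a controlled martingale ends near a target appear in [14]. We prove the versions that we use. To our knowledge, the classification, the leading coefficients, and the reduction from realized fairness to repeated gossip are new.

## 7 CONCLUSIONS

Under Assumptions 1–3, realized max-min fairness has a bounded, doubly logarithmic or square-root price. In district cities, a minimum spanning tree determines the leading term, and same-grid communication doubles it. These results are asymptotic in the horizon for a fixed, known game. We have not determined the leading coefficient for general random transitions, or its exact value for range-1 policies.

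## A PROOF OF THEOREM 1

We use two standard facts about finite MDPs [9]. Every extreme flow is the stationary law of a recurrent class of a deterministic stationary policy. Within an end component, a deterministic stationary policy can reach any given state almost surely. Almost surely finite hitting times in a finite chain have exponential tails.

**Lemma 1.** *Each corner $(E,v)$ has a stationary policy confined to $E$ under which the increment of $X$ over $n$ slots is $nv+O(1)$ plus a martingale with bounded increments. The sum of $v$ over all corners is zero. If the game is not flat, the family of all patterns is spanning.*

*Proof.* Take an extreme flow on $E$ with drift $v$. Extend its policy within $E$ so that every state leads to its recurrent class. The Poisson equation for this chain gives the stated decomposition.

Relabeling permutes the corners. The sum of their drifts is therefore a permutation-invariant vector of $H$, so it is zero.

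If some drift $v$ is nonzero, it has two unequal coordinates. Exchanging them changes $v$ by a nonzero multiple of a difference of two standard basis vectors. The relabelings of this difference span $H$, so no affine hyperplane contains all drifts. □

Let $W_T=\sum_{t\le T}c(p_t)$ be the total waste.

**Lemma 2.** *We have $\Gamma(T)=\inf_\pi\mathbb E[W_T+\Delta_T]+O(1)$. The same holds for $\Gamma_R$, with the infimum over range-$R$ policies.*

*Proof.* Telescoping the definition of $c$ gives $\mathbb E\bar u_T=\rho T-\mathbb EW_T+O(1)$ for every policy. Thus the first supremum in Definition 1 is at most $\rho T+O(1)$.

To attain this value, choose a corner uniformly at random, travel to its pattern, and run its policy. Lemma 1 gives $\mathbb EW_T=O(1)$ and $\|\mathbb EX_T\|=O(1)$. The claim now follows from $\min_i u_T^i=\bar u_T-\Delta_T$. □

In a flat game, the same policy has $\mathbb E\|X_T\|=O(\sqrt T)$. This proves the first assertion of Theorem 1. Now suppose the game is not flat.

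*The aims are feasible.* The vector $B_k/n_k$ is a strictly positive combination of vectors that span $\mathbb R\times H$. It is therefore interior to the cone that they generate. Only finitely many different rounds are used, so every aim in step 4 lies in its cone if $\epsilon$ is small.

By Lemma 1, $(1,0)$ is interior to the cone of all corners. Since $\|\sum_k B_k\|=O(n_L)=O(\epsilon T)$, the opening aim is also feasible for small $\epsilon$. Fix such an $\epsilon$.

*The final error is bounded.* Round $k$ runs corner policies for $O(n_k)$ slots. This includes $k=L+1$, because $T<n_{L+1}/\epsilon$. Its error $e_k$ consists of boundedly many martingale sums, bounded rounding and Poisson terms, and a term bounded by a constant times the travel time. Azuma's inequality and the exponential tails of travel times give a constant $C$ with
$$\mathbb E\|e_k\|^2\le Cn_k,\qquad
\Pr(\|e_k\|>y)\le C\exp\big(-\min\{y^2/n_k,\ y\}/C\big).$$
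We have $n_{k-1}^2/n_k=4^{k-2}$ and $n_{k-1}\ge4^{k-1}$. By Cauchy–Schwarz, for another constant $C'$,
$$\mathbb E\big[\|e_k\|\,\mathbf 1\{\|e_k\|>\epsilon n_{k-1}\}\big]\le C'\,2^{2^{k-1}+k}\exp(-4^k/C').\tag{1}$$
The right side is summable in $k$.

Let $\tau$ be the time at which all rounds would finish. Every corrected error cancels, so
$$(\tau,X_\tau)-(T,0)=e_1+\sum_{k=2}^{L+1}e_k\mathbf 1\{\|e_k\|>\epsilon n_{k-1}\}.$$
This vector has expected norm $O(1)$. Stopping at $T$ instead of $\tau$ changes the waste and imbalance by $O(|T-\tau|)$.

Only travel between listed states incurs waste, and its expected total is $\kappa L+O(1)$. Since $L=\log_2\log T+O(1)$, Lemma 2 completes the proof. □

## B PROOF OF THEOREM 2

We first show that a policy cannot balance incomes precisely without visiting a spanning family.

**Lemma 3.** *Let $Y_n$ be a real martingale with $Y_0=0$. Suppose its increments have absolute value at most one and conditional variance at least $\eta>0$. For all real $z$ and $m\ge1$,*
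$$\Pr(|Y_n-z|\le m)\le2(m^2/n)^{\eta/16}.$$

*Proof.* For real $t\ge1$, put $\phi_t(y)=t^{-\eta/16}e^{-y^2/(8t)}$. Let $\xi$ be an increment, and condition on the past. Cauchy–Schwarz gives
$$\frac{\mathbb E\phi_t(y+\xi)}{\phi_t(y)}
\le\big(\mathbb Ee^{-y\xi/(2t)}\big)^{1/2}\big(\mathbb Ee^{-\xi^2/(4t)}\big)^{1/2}.$$
Apply Hoeffding's lemma to the first factor, and $e^{-a}\le1-a/2$ for $0\le a\le1$ to the second. The product is at most
$$\exp\Big(\frac{y^2}{16t^2}-\frac{\eta}{16t}\Big)\le\frac{\phi_{t+1}(y)}{\phi_t(y)}.$$
Hence $\phi_{m^2+n-t}(Y_t-z)$ is a supermartingale for $0\le t\le n$. Its initial value is at most $n^{-\eta/16}$. On the stated event, its final value is at least $m^{-\eta/8}e^{-1/8}$. Markov's inequality finishes the proof. □

An interval of slots *visits* a pattern if one of its states, including the state after its last slot, belongs to that pattern.

**Lemma 4.** *There are constants $C,\gamma>0$ with the following property. For any policy, any fixed interval of $n$ slots and any $m\ge1$, the probability that all three events below occur is at most $C(m^2/n)^\gamma$:*

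- *the visited patterns are not spanning;*
- *the waste in the interval is at most $m$;*
- *the imbalance at its end has norm at most $m$.*

*Proof.* By a finite union bound, we may fix a non-spanning family $\mathcal E$ and require all visited patterns to lie in it. Choose $w\in H\setminus\{0\}$ and $\nu$ such that $\langle w,\cdot\rangle=\nu$ on $K_E$ for all $E\in\mathcal E$.

For each such $E$, the functional $y\mapsto\sum_p y(p)(\mathbb E_p\langle w,r\rangle-\nu)$ vanishes on flows supported on $E$. One of these flows has full support in $E$, so the functional vanishes on all real solutions of the balance equations on $E$. It is therefore a linear combination of those equations. Patterns have disjoint state sets, so there is one function $g$ for which
$$\xi=\langle w,r\rangle-\nu+g(s')-g(s)$$
has mean zero at every pair in the family. At all other pairs, let $\xi$ instead be an independent fair sign. Under any policy, the sum $Y_n$ of these variables over the interval is a martingale with bounded increments.

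Call a pair *quiet* if its $\xi$ is zero almost surely. By Assumption 3, the quiet pairs contain no end component. Set $S_0=\mathcal S$. Let $S_{j+1}$ consist of the states having a quiet action whose successors all lie in $S_j$. These sets decrease, and a nonempty fixed point would contain a quiet end component. Hence $S_{|\mathcal S|}$ is empty.

Outside $S_{j+1}$, every action is either not quiet or leads outside $S_j$ with probability at least the smallest positive transition probability. Thus any block of $|\mathcal S|$ slots uses a pair that is not quiet with conditional probability bounded away from zero. The block sums have conditional variance bounded below, so Lemma 3 applies to them after rescaling. An incomplete last block contributes $O(1)$.

On the event in question, every slot using a pair outside the family is wasteful, and there are $O(m)$ such slots. Telescoping gives
$$Y_n=-\langle w,X_{\mathrm{start}}\rangle-\nu n+O(m).$$
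Condition on the history at the start of the interval and apply Lemma 3. □

We now treat the three cases. If one pattern is spanning, any of its states forms a round of cost zero. Then $\kappa=0$, and Theorem 1 gives case 1.

If the game is flat, no family is spanning. Apply Lemma 4 to the whole horizon, with $m$ a small multiple of $\sqrt T$. With probability at least $1/2$, either $W_T>m$ or $\|X_T\|>m$. Lemma 2 and Theorem 1 give case 2.

For case 3, replace $\ell(s,s')$ by the least total waste of a path from $s$ to $s'$ whose transitions have positive probability. Denote the resulting quantities by $\omega^-$ and $\kappa^-$. Every round meets two different patterns, and leaving a pattern requires a wasteful slot. Thus $\kappa^->0$. If transitions are deterministic, then $\kappa^-=\kappa$.

The weights $\omega^--\kappa^-$ have no negative cycle. Hence there is a function $\psi$ with
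$$\omega^-(s,s')\ge\kappa^-+\psi(s)-\psi(s').\tag{2}$$
Put $A=\kappa^-+\max\psi-\min\psi$.

Let $m_k=2^{2^k-2k}$. For $k\ge3$ with $m_k\le T$, define *window $k$* as the slots
$$T-m_k<t\le T-m_{k-1}.\tag{3}$$
There are $J=\log_2\log T+O(1)$ windows. Window $k$ has length at least $m_k/2$, and $m_{k-1}^2/m_k=4^{2-k}$.

Call a window *charged* if it visits a spanning family or has waste at least $A$. The waste of a charged window from $s$ to $s'$ is at least the right side of (2). For an uncharged window, the same bound holds after subtracting $A$. Therefore
$$W_T\ge\kappa^-J-A\cdot\#\{\text{uncharged windows}\}-O(1).$$

If $\Delta_T\le m_{k-1}$, the imbalance at the end of window $k$ is $O(m_{k-1})$, because only $m_{k-1}$ slots remain. Lemma 4 gives
$$\Pr(\text{window }k\text{ is uncharged and }\Delta_T\le m_{k-1})=O(4^{-\gamma k}).$$
These probabilities have a bounded sum. Since $m_k$ grows faster than linearly,
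$$A\cdot\#\{k\ge3:m_{k-1}<\Delta_T\}\le\Delta_T+O(1).\tag{4}$$
It follows that $\mathbb E[W_T+\Delta_T]\ge\kappa^-J-O(1)$ for every policy. Lemma 2 and Theorem 1 prove the remaining claims. □

## C PROOF OF THEOREM 3

### C.1 Centralized Policies

The state of a district city is the list of driver positions. Transitions are deterministic, and Assumptions 1 and 2 hold. We have $N\rho=\sum_a\mu_a+(N-D)\mu$, and we may take $h=0$. A slot has zero waste exactly when every driver serves an order and every premium order is served. A slot in which $j$ drivers serve no order has waste at least $j\mu/N$.

Each pattern has a single state, in which all drivers are in districts and every district is occupied. Reassigning the premium order in district $a$ moves expected income $\mu_a-\mu>0$ between two drivers there. Since $N>D$, the game is not flat. If $\langle w,\cdot\rangle$ is constant on $K_E$, then $w$ has a common value $w_a$ on the drivers in each district $a$. In that case $\langle w,r\rangle$ equals $\sum_a w_aP_{a,t}$ plus a constant, which is nonconstant when $w\ne0$. So Assumption 3 holds.

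Root a minimum spanning tree. Place one *resident* in every district, one *courier* in every non-root district, and all remaining drivers at the root. Call this the *home state*. Moving every courier to her parent district costs $\mu\,\mathrm{MST}/N$, as does moving them back. The graph linking drivers who share a district in either state is connected, so the two patterns are spanning. Hence $\kappa\le\mu\,\mathrm{MST}/N$.

Conversely, suppose the edges driven during a round do not connect all districts. Take a component of the driven edges that contains some but not all districts, allowing an isolated district. The set $I$ of drivers in this component never changes. It is nonempty and proper because the round meets a pattern. The total expected income of $I$ per slot is the same in every pattern met. Thus $v\mapsto\sum_{i\in I}v^i$ is constant on their drift sets, which contradicts spanning.

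The driven edges therefore include whole roads connecting all districts, so every round costs at least $\mu\,\mathrm{MST}/N$. Theorem 2 gives the formula for $\Gamma$.

### C.2 A Range-0 Policy

A *local round* with parameter $n$ starts and ends in the home state. It has two phases.

1. The couriers drive to their parent districts one at a time, children before parents. The root then knows every driver's record from the start of the round, and it chooses a plan.
2. Districts are processed from the root downward. For $n$ slots, the current district divides its premium orders among the drivers present according to the plan. Its children's couriers then drive home one at a time, carrying the plan.

All other premium orders go to residents, and all other drivers who are not moving serve ordinary orders. The round lasts $2\,\mathrm{MST}+Dn$ slots and wastes exactly $2\mu\,\mathrm{MST}/N$.

Let $B(n)$ be the expected increment of $X$ when each division is equal, allowing fractional shares. Then $\|B(n)\|=O(n)$. The graph linking drivers who take part in a common division is connected. So for a small constant $\epsilon$, the root can obtain any expected increment within $\epsilon n$ of $B(n)$, up to $O(1)$ rounding.

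Take $n_k$ and $L$ from Algorithm 1, and let $T'=T-\sum_{k=1}^L(2\,\mathrm{MST}+Dn_k)$. First execute an opening round that ends in the home state, with aim $(T',-\sum_kB(n_k))$. It is feasible for small $\epsilon$, as in Appendix A. Transitions are deterministic, so it is a fixed timetable and needs no communication.

Next, execute local rounds with parameters $n_L,\dots,n_1$. After phase 1 of round $k$, the root knows the previous error $e_{k+1}$ in $X$. It aims at $B(n_k)-e_{k+1}$ if $\|e_{k+1}\|\le\epsilon n_k$, and at $B(n_k)$ otherwise.

Given its plan, the error of round $k$ is $O(1)$ plus a sum of $O(n_k)$ independent, bounded, mean-zero vectors. Estimate (1) and the subsequent cancellation therefore apply. The timetable lasts $T+O(1)$ slots, so $\mathbb E\Delta_T=O(1)$ and $W_T\le2\mu\,\mathrm{MST}\,L/N+O(1)$. This proves the upper bound on $\Gamma_0$. Every range-0 policy is also a range-1 policy, so $\Gamma_1\le\Gamma_0$.

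### C.3 Lower Bounds for Distributed Policies

Fix a range-$R$ policy. A *point* $(x,t)$ is a grid $x$ that is occupied at the start of slot $t$. A *chain* is a sequence of points in which each step is of one of two kinds:

- from $(x,t)$ to $(x',t)$, where $x$ and $x'$ are at distance at most $R$;
- from $(x,t)$ to $(x',t+1)$, where some driver goes from $x$ to $x'$ in slot $t$, possibly with $x=x'$.

Call a window (3) *connected* if it contains a chain from every district to every other district.

**Lemma 5.** *There is $\gamma>0$ such that, for every fixed integer $Q$, the following event has probability $O(4^{-\gamma k})$: window $k$ is not connected, it has at most $Q$ wasteful slots, and $\Delta_T\le m_{k-1}$.*

*Proof.* We may assume that $k$ is large. Put $t_0=T-m_k$ and $t_1=T-m_{k-1}-Q-1$.

Fix a district $b$. No driver is *informed* in slot $t_0$. A driver is informed in a later slot if her cluster contains a driver at $b$, or a driver who was informed in the preceding slot. Let $U_t$ be the set of uninformed drivers. These sets decrease, and each is a union of clusters.

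Suppose $U_{t_1}$ is empty. Then a chain from $b$ reaches every driver. One of the last $Q+1$ slots of the window is not wasteful, and in that slot every district is occupied. Chains from $b$ therefore reach every district. By a union bound over $b$, it remains to treat the event with $U_{t_1}\ne\emptyset$.

Draw all fares in advance. Condition on the seed, the history through $t_0$, and all fares outside $b$. We claim that, when the window has at most $Q$ wasteful slots, the income at $t_1$ of an uninformed driver lies in a fixed set of bounded size.

To prove this, we reconstruct the uninformed drivers' records using *checkpoints*. The first checkpoint is slot $t_0+1$. At a checkpoint $t$, reveal $U_t$. Simulate its clusters in isolation through the first slot $t'\ge t$ in which a simulated driver changes grid, or through $t'=t_1$ if that comes first. The simulation uses no fare from $b$.

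For $t\le\tau\le t'$, every driver in $U_\tau$ has the same cluster as at $t$ and behaves as simulated. This holds at $\tau=t$. Suppose it holds at some $\tau<t'$, so that nobody in $U_\tau$ moves. For a driver in $U_{\tau+1}$, both her old and new clusters lie in $U_\tau$. They consist of drivers who have not moved, so they coincide. The pooled record, and hence the action, agrees with the simulation.

If $t'<t_1$, make $t'+1$ the next checkpoint. The records of its uninformed drivers have been reconstructed correctly. Consider a driver who moves in slot $t'$ of the simulation. If she belongs to $U_{t'}$, then the real slot $t'$ is wasteful. Otherwise, the uninformed set has shrunk since the last checkpoint. There are thus at most $Q+N+1$ checkpoints. The sequence of revealed subsets has boundedly many possible values and determines the required incomes. This proves the claim.

Now let $S_b=\sum_{t_0<t\le t_1}P_{b,t}$, which is independent of everything conditioned on. With at most $Q$ wasteful slots, $N\bar u_{t_1}$ equals $S_b$ plus a fixed number, up to $O(1)$. If $\Delta_T\le m_{k-1}$, every driver's income at $t_1$ is within $O(m_{k-1})$ of $\bar u_{t_1}$.

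By the claim, $S_b$ must then lie in one of boundedly many fixed intervals of length $O(m_{k-1})$. It is a sum of at least $m_k/4$ independent copies of a bounded, nonconstant variable. Lemma 3 gives the stated probability. □

**Lemma 6.** *A connected window has waste at least $\mu(2\,\mathrm{MST}-RND^6)/N$.*

*Proof.* A *passage* is a chain in the window from one end of a road to the other, using only interior grids in between. Its first and last slots form its time interval. For each road and direction, fix one passage for each inclusion-minimal time interval, and call these passages *tight*.

Distinct tight passages on the same road and in the same direction share no point. Indeed, one of them departs later and also arrives later than the other. Splicing them at a common point would give a passage with the later departure and the earlier arrival, contradicting minimality.

A chain between two districts gives a sequence of passages, each departing no earlier than its predecessor arrives. Remove loops through districts. Then replace each passage by a tight one whose interval it contains. Doing this for every ordered pair of districts selects $q\le D(D-1)^2$ distinct tight passages.

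We next bound their total length, following [12, 13]. For an integer $\theta>RN$, group districts that are connected by roads shorter than $\theta$. Let $k_\theta$ be the number of groups. A passage between groups has length at least $\theta$. It also takes positive time, since for $R=1$ an instantaneous passage would need more than $N$ occupied grids.

Order the selected passages between groups by arrival time, and view them as successive one-way messages. Every group eventually hears from every other. Suppose $k_\theta\ge2$. By the first moment when some group has heard from all, each of the other $k_\theta-1$ groups has sent a message. Each of them must also receive a later message. Hence at least $2(k_\theta-1)$ selected passages have length at least $\theta$.

Kruskal's algorithm gives $\sum_{\theta\ge1}(k_\theta-1)=\mathrm{MST}$. Summing over $\theta>RN$, the selected passages have total length at least $2\,\mathrm{MST}-2RND$.

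If $R=0$, a passage of length $d$ contains a forward move along each of its $d$ edges. Different selected passages use different forward moves. Each move is a slot in which one driver serves no order, which proves the bound.

If $R=1$, mark each passage's first visit to each of its $d-1$ interior grids. A marked point holds a driver who serves no order. Two passages can share marked points only if they run in opposite directions on the same road. Along that road, their first-visit times are monotone in opposite directions. All their shared marks therefore lie in one slot, so there are at most $N$ of them. The number of distinct marked points is at least
$$2\,\mathrm{MST}-2ND-q-N\binom q2\ \ge\ 2\,\mathrm{MST}-ND^6.$$
Each contributes at least $\mu/N$ to the waste. □

Finally, put $A=\mu(2\,\mathrm{MST}-RND^6)/N$. We may assume $A>0$, since $\Gamma_R\ge0$. Choose $Q$ so large that more than $Q$ wasteful slots always waste at least $A$. Lemmas 5 and 6 give
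$$\Pr(\text{window }k\text{ wastes less than }A\text{ and }\Delta_T\le m_{k-1})=O(4^{-\gamma k}).$$
Summing over windows and using (4), which holds for any constant $A$, yields
$$\mathbb E[W_T+\Delta_T]\ge A\log_2\log T-O(1).$$
By Lemma 2, this proves both lower bounds and completes the proof of Theorem 3. □
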